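# Minimax Limits of Model Double Robustness with Unboundedly Many Decision Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model doubly robust estimator should be accurate whenever one of two working models is correct. For nuisance parameters that are stochastic processes, Ying (2023) studied this property under total variation conditions. We determine what any estimator can achieve when only the sizes of the working models are restricted. The target is the mean of a bounded outcome under a known treatment regime. Each subject has finitely many visits, with no bound on their number, and overlap is controlled by known per-visit chi-square bounds with a bounded sum. For outcome and weight models with supremum-norm entropies of order $\epsilon^{-r}$ and $\epsilon^{-s}$, we find the worst-case minimax exponent for every $r$ and $s$. When $s<2$, the worst-case rate for stochastic regimes is $n^{-1/2}$ for $r\le1$ and $n^{-1/(2r)}$ for $1<r<2$. At $r=2$ uniform consistency is lost, in an example where either working model alone makes estimation trivial. Known summable bounds on the variation of the weights move the root-$n$ threshold only to $r=4/3$. When $s>2$, the weight model contributes $n^{-1/(2s-2)}$, even for right censoring on a fine grid. The upper bounds use minimax duality and do not supply an algorithm.

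## 1. Introduction

Doubly robust methods combine a model for the outcome with a model for treatment or censoring, and need only one of them to be right (Bang and Robins, 2005). In studies with irregular visits, both nuisance parameters are processes in time (Rytgaard, Gerds and van der Laan, 2022). Ying (2023) gave a general asymptotic theory for estimating equations built from a Stieltjes integral of two such processes. His consistency result asks for uniformly convergent fits whose limits have finite total variation. His normality result also asks for an asymptotically linear expansion in total variation. He associates these two conditions with Glivenko–Cantelli and Donsker classes, respectively.

This suggests a stronger theory in which the size of the working models is the only requirement, perhaps after a change of estimator. Without time structure there is support for such a theory. Hirshberg and Wager (2021) obtain root-$n$ estimation from a convex Donsker class for the outcome with no propensity model, and Gu et al. (2026) sharpen the usual double machine learning rate for general black-box classes.

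The lower bounds we know address other obstacles. Robins and Ritov (1997) and Balakrishnan, Kennedy and Wasserman (2023) do not limit the size of the nuisance classes. Jia et al. (2024) show that policy evaluation can require a sample size exponential in the horizon, even with a small finite outcome model. Their overlap condition controls only marginal state–action distributions. Under our overlap condition, which controls whole trajectories, finite working models always allow the root-$n$ rate.

In this paper we show that the stronger theory fails, and we find the exact exponents that replace it. For stochastic regimes, working models of Glivenko–Cantelli size need not allow uniformly consistent estimation. Models of Donsker size need not allow root-$n$ estimation, even if both nuisance processes have uniformly bounded variation. In the other direction, we prove matching upper bounds that do not depend on the number of visits and assume no expansion of any nuisance estimator.

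Section 2 describes the data and the estimating function. Section 3 gives the lower bounds, and Section 4 shows that they are attained. Section 5 lists what remains open. All proofs are in the Appendix.

## 2. Double Robustness with Many Decision Times

### 2.1 Data and Estimating Function

We observe $n$ independent copies of a record
$$O=(L_0,A_1,L_1,\dots,A_J,L_J),\qquad J<\infty .$$
The decision $A_j$ at visit $j$ takes values in a finite set. The variable $L_j$ takes values in a standard Borel space. It contains everything observed before the next decision, including whether and when that decision occurs. We consider laws dominated by a fixed $\sigma$-finite measure, and we pad each record after $L_J$ with a dummy symbol. Let $\mathcal F_t$ be generated by the first $t+1$ coordinates, so that $A_j$ is revealed at $t=2j-1$ and $L_j$ at $t=2j$.

Let $\pi_j$ be the conditional law of $A_j$ given the past. A regime is a known sequence of conditional laws $g_j$. The outcome $Y\in[-1,1]$ is a known function of the record. Fix $\kappa\ge4$ and set $0/0=0$.

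**Assumption 1 (Overlap).** There are known nonnegative functions $c_j$ of the history before $A_j$, with $\sum_jc_j\le\kappa$ on every record, such that
$$g_j(a)\le\kappa\,\pi_j(a)\ \text{ for all } a,\qquad \sum_a \frac{g_j(a)^2}{\pi_j(a)}\le1+c_j .$$

We call such propensities, and laws that have them, *admissible*. A *design* consists of the set of possible records, the regime, the outcome and the known bounds.

The weight process and the target are
$$Q_j=\prod_{k\le j}w_k,\qquad w_k=\frac{g_k(A_k)}{\pi_k(A_k)},\qquad \theta=\mathbb E(Q_JY).$$
Under Assumption 1, $Q$ is a mean-one martingale with $\mathbb EQ_j^2\le e^\kappa$. The outcome process is
$$X_t=\mathbb E\Big(Y\prod_{k:\,2k-1>t}w_k\ \Big|\ \mathcal F_t\Big),\qquad H_j=X_{2j-1},\qquad V_j=X_{2j}.$$
Write $pf=\int f\,dp$, and regard $H_j$ as a function of $A_j$. Then
$$|X_t|\le1,\quad V_{j-1}=g_jH_j,\quad \mathbb E(V_j\mid\mathcal F_{2j-1})=H_j,\quad V_J=Y,\quad \mathbb EV_0=\theta .$$

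The usual doubly robust estimating function (Bang and Robins, 2005; Jiang and Li, 2016) is $\Xi-\theta$, where
$$\Xi=Q_JY-\sum_jV_{j-1}(Q_j-Q_{j-1})-\sum_jQ_j(H_j-V_{j-1}).\tag{1}$$
For a deterministic regime the last sum vanishes, and (1) has the form $H(\infty)Q(\infty)-\int H\,dQ$ studied by Ying (2023). A stochastic regime adds the second Stieltjes sum.

### 2.2 Examples

**Example 1 (Right censoring).** Let $A_j$ indicate that the subject remains uncensored at time $t_j\in[0,1]$, and let $g_j(1)=1$. A censored record ends, with $Y=0$. Assumption 1 holds, for a suitable $\kappa$, if the odds of censoring at $t_j$ are at most a known multiple of $t_j-t_{j-1}$. The grid may be arbitrarily fine, and the covariates may vary in time.

**Example 2 (Stochastic regimes at irregular visits).** As in Rytgaard, Gerds and van der Laan (2022), visits occur at random times $t_j\in[0,1]$, and the regime redraws the treatment at each visit. With $c_j=\kappa(t_j-t_{j-1})$, the propensity may differ from the regime by order $(t_j-t_{j-1})^{1/2}$. This is the scaling of a change of drift in a diffusion. The weights have bounded variance, but their total variation can grow with the number of visits.

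### 2.3 Why does the number of visits matter?

Here is an informal account. Suppose that there are $N$ visits. At each one, a covariate shifts the propensity by $N^{-1/2}$ and the effect of treatment by $\epsilon$. The confounding adds up to $\epsilon\sqrt N$, although the covariate moves $H$ by only $\epsilon$ in supremum norm. That single actions barely move a value function in nearly continuous time is familiar in reinforcement learning (Tallec, Blier and Ollivier, 2019).

This covariate can be hidden among $M$ candidates if $\log M$ exceeds the information that the sample carries about it. An outcome model with entropy exponent $r$ has room for $\log M\approx\epsilon^{-r}$.

Effects of size $\epsilon=1/N$ can be masked by outcome noise, so that each subject carries bounded information. This allows $\epsilon\approx n^{-1/r}$ and a bias of $n^{-1/(2r)}$. Effects of size $\epsilon=N^{-1/2}$ produce a constant bias and carry about $\epsilon^{-2}$ bits per subject. This is the source of the second threshold, at $r=2$.

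## 3. Limits of Model Double Robustness

This section defines the working models and gives lower bounds that hold for every estimator.

### 3.1 Assumptions

An outcome model $\mathcal H$ is a set of sequences $h=(h_j)$, where $h_j$ is a $[-1,1]$-valued function of the history through $A_j$. A weight model $\mathcal Q$ is a set of weight processes generated by admissible propensities. Distances are suprema over all records and all $j\le J$. Let $\mathcal N(\epsilon,\cdot)$ be the smallest size of an $\epsilon$-net drawn from the model.

**Assumption 2 (Entropy).** For some $B,r,s>0$ and all $0<\epsilon\le1$,
$$\log\mathcal N(\epsilon,\mathcal H)\le B\epsilon^{-r},\qquad \log\mathcal N(\epsilon,\mathcal Q)\le B\epsilon^{-s}.$$

At each visit, any finite exponent gives a Glivenko–Cantelli class, and an exponent below 2 gives a Donsker class.

Let $\mathcal P_H$ be the set of admissible laws whose $H$ agrees almost surely with a member of $\mathcal H$, and define $\mathcal P_Q$ in the same way. The minimax risk of model doubly robust estimation is
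$$\mathcal R_n=\inf_{\hat\theta}\ \sup_{P\in\mathcal P_H\cup\mathcal P_Q}\mathbb E_P|\hat\theta-\theta(P)| .$$

The next condition bounds the expected total variation of $Q$. It is imposed only where stated, and it then becomes part of admissibility.

**Assumption 3 (Bounded variation).** There are known nonnegative functions $b_j$ of the history before $A_j$, with $\sum_jb_j\le\kappa$ on every record, such that $\sum_a|\pi_j(a)-g_j(a)|\le b_j$.

### 3.2 Main Results

We begin with an example in which the whole difficulty comes from not knowing which model is correct.

**Theorem 1.** *There is a design with binary treatments and the fair-coin regime, together with working models satisfying $\log\mathcal N(\epsilon,\mathcal H)\le B\epsilon^{-2}$ and $\mathcal Q=\{Q\equiv1\}$, for which the following hold under Assumption 1:*

1. *$\theta=0$ for every law in $\mathcal P_H$;*
2. *$\theta=\mathbb EY$ for every law in $\mathcal P_Q$;*
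3. *$\mathcal R_n\ge1/64$ for every $n$.*

To describe all entropy exponents, we distinguish four settings. Assumption 1 holds in each.

| Setting | Outcome exponent $\alpha$ | Weight exponent $\beta$ |
|---|---|---|
| (a) At most $N$ visits, $N$ fixed | $1/\max(r,2)$ | $1/\max(s,2)$ |
| (b) Deterministic regime | $1/\max(r,2)$ | $1/\max(2s-2,2)$ |
| (c) Any regime, with Assumption 3 | $1/\max(r+\tfrac23,2)$ | $1/\max(2s-2,2)$ |
| (d) Any regime | $1/\max(2r,2)$ if $r<2$; $\ 0$ if $r\ge2$ | $1/\max(2s-2,2)$ |

**Theorem 2.** *In each setting and for all $r,s>0$, there is a design with working models that satisfy Assumption 2 for some $B$, such that for some $c>0$ and every $n$,*
$$\mathcal R_n\ge c\,(n^{-\alpha}+n^{-\beta}).$$
*The design and the models do not depend on $n$. In setting (c), the bound $cn^{-\alpha}$ holds on a family of laws under which $X$ and $Q$ both have pathwise variation at most 2.*

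### 3.3 Discussion and Implications

Row (a) is a benchmark, with the familiar threshold at the Donsker exponent. Row (b) concerns estimating functions of exactly the form in Ying (2023). The root-$n$ threshold is unchanged there, but a large weight model is polynomially more costly than it is with boundedly many visits.

Rows (c) and (d) describe the extension to stochastic regimes. A bound on the variation of the weights preserves consistency, but it does not preserve the Donsker threshold. Without that bound, the root-$n$ threshold falls to $r=1$. The exponent $\alpha$ then decreases to $1/4$ as $r$ increases to 2, where it jumps to zero.

These results do not contradict pointwise limit theorems that assume suitable nuisance fits. They limit the guarantees that can hold uniformly, whatever fits and estimator are used. They are also worst-case statements over models of a given entropy, and a particular model may allow a faster rate.

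## 4. Attaining the Limits

We now show that every exponent in the table is exact.

### 4.1 Estimator Construction

Fix a prior supported on finitely many laws in $\mathcal P_H\cup\mathcal P_Q$. Reveal the subjects in order, one coordinate at a time. Let $\bar\pi_{ij}$ be the predictive law of the $j$th decision for subject $i$, given everything revealed before it. Define
$$\bar Q_{ij}=\prod_{k\le j}\frac{g_k(A_{ik})}{\bar\pi_{ik}(A_{ik})},\qquad \tilde\theta=\frac1n\sum_{i=1}^n\bar Q_{iJ_i}Y_i .\tag{2}$$
The constraints in Assumptions 1 and 3 are convex at each visit, so the predictive propensities are admissible.

We bound the Bayes risk of (2) uniformly over such priors. The minimax theorem then gives one estimator that satisfies the same bound at every law. Abernethy et al. (2009) use duality in a similar way for sequential prediction.

### 4.2 Main Result

**Theorem 3.** *Under Assumptions 1 and 2, in each of the settings (a)–(d),*
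$$\mathcal R_n\le C\,(n^{-\alpha}+n^{-\beta}),$$
*with two modifications. If $s=2$, the second term is multiplied by $\log(2n)$. If $r=2$ in setting (a) or (b), the first term is multiplied by $\log(2n)$. The constant depends only on $\kappa,B,r,s$, and also on $N$ in setting (a).*

In particular, no total variation condition is needed for the root-$n$ rate if $s<2$ and either $r\le1$, or $r<2$ and the regime is deterministic.

The main difficulty is the last sum in (1). Two outcome processes can be uniformly close while their difference has large quadratic variation, so chaining along net points does not control this sum. We chain instead along the posterior means of $X$ given finer and finer net points. Lemma 4 bounds the quadratic variation between consecutive posterior means in terms of their uniform distance and the information gained.

Chaining with mutual information appears in Asadi, Abbe and Verdú (2018). Lemma 3 is a discrete relative of the entropy inequalities of Yor (1985) for an enlarged filtration.

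## 5. Discussion

We have found the worst-case minimax exponents of model doubly robust estimation under an overlap condition that allows arbitrarily many visits. They quantify the gap, identified by Ying (2023), between double robustness with and without continuous time. They also show that no choice of estimator closes it.

Several questions remain. Theorem 3 gives a risk bound, but no limit distribution or practical algorithm, and we have not decided whether its logarithms are necessary. Its proof uses known per-visit bounds and finitely many decisions per subject. It therefore covers censoring on any grid, but not directly censoring with a continuous intensity. We have not treated left truncation, proxies, or the gain available when both working models are correct.

## Appendix: Proofs

Throughout, $C$ is a constant that may change from line to line. It never depends on $n$ or on the prior, and it depends on the number of visits only in setting (a).

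### A.1 Proof of Theorem 1

All our constructions hide a confounder by averaging over a mixture, in the tradition of Robins and Ritov (1997).

**Lemma 1.** *Let $(Z,W)$ be finitely valued with law $P^*$, where $Z$ is uniform on $z$ points. Put $\Lambda=\mathbb E^*\{P^*(Z\mid W)/P^*(Z)\}\le z$. Define laws of $(Z^1,\dots,Z^M,W)$ as follows. Under $P_0$ all coordinates are independent, with their marginals under $P^*$. Under $P_k$, the pair $(Z^k,W)$ has law $P^*$ and the other coordinates are independent and uniform. Then*
$$\chi^2\Big(\frac1M\sum_{k=1}^MP_k^n\ \Big\|\ P_0^n\Big)=\frac{\Lambda^n-1}{M}.$$

*Proof.* We have $dP_k/dP_0=P^*(Z^k\mid W)/P^*(Z^k)$. Under $P_0$ and given $W$, these ratios are independent with mean one. Each has unconditional second moment $\Lambda$. Now expand the square of the mixture likelihood ratio. ∎

We use Le Cam's argument in the following form. Suppose that the laws in a mixture share one value of $\theta$, at distance $\Gamma$ from $\theta(P_0)$. If the chi-square divergence is at most $1/4$, so is the total variation distance. The risks of any estimator under the mixture and under $P_0^n$ then sum to at least $3\Gamma/4$. If all the laws lie in $\mathcal P_H\cup\mathcal P_Q$, this gives
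$$\mathcal R_n\ge\Gamma/4 .\tag{3}$$

We also need an elementary inequality. Let $\sigma_j>0$ with $\sum_j\sigma_j^2=1$, and let $\xi_j$ be independent signs with means $\zeta_j\in[0,\sigma_j/2]$. Then
$$\mathbb E\sin\Big(\sum_j\sigma_j\xi_j\Big)\ge\frac18\sum_j\sigma_j\zeta_j .\tag{4}$$
Indeed, the left side is the imaginary part of $\prod_j(\cos\sigma_j+\mathrm i\,\zeta_j\sin\sigma_j)$. The modulus of this product is at least $\prod_j\cos\sigma_j\ge1/2$. Its argument $\sum_j\arctan(\zeta_j\tan\sigma_j)$ lies between $\frac12\sum_j\sigma_j\zeta_j$ and 1. Finally, $\sin x\ge x/2$ on $[0,1]$.

*One component.* Let $n=4^p$ with $p\ge1$. Divide the visits into $n$ blocks indexed by $u=n,\dots,2n-1$. Block $u$ has $N_u=4^u/n$ visits, each with $\sigma_j=2^{-u}$ and $c_j=\sigma_j^2$. Thus $\sum_j\sigma_j^2=1$.

Within a block, let $Z=(Z_j)$ be independent fair signs. Draw $A_j\in\{-1,1\}$ with
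$$\pi_j(a)=\tfrac12\big(1+\tfrac12\sigma_jZ_ja\big),$$
and then record $\xi_j=Z_jA_j$. These propensities are admissible for the fair-coin regime. The outcome is $Y=\sin(\sum_j\sigma_j\xi_j)$, with the sum taken over all blocks.

Apply Lemma 1 independently in each block, with $W=(A_j,\xi_j)_j$ and $M_u=8n\,2^{4^u}$. Place all the candidate vectors $Z^k$ in $L_0$. This gives a law $P_0$, and a law $P_{\mathbf k}$ for each vector of indices $\mathbf k=(k_u)$. In block $u$ we have $\Lambda^n\le2^{4^u}$. The uniform mixture of the $P_{\mathbf k}^n$ is a product over blocks, so
$$1+\chi^2\le\{1+1/(8n)\}^n<5/4 .$$

Under $P_0$, each $A_j$ is a fair coin and $\xi_j$ is independent of it, with mean $\sigma_j/2$. Hence $Q\equiv1$, and (4) gives $\theta(P_0)\ge1/16$.

Under $P_{\mathbf k}$, the regime makes all future $\xi_l$ independent fair signs. For $j$ in block $u$, therefore,
$$H_j=\sin\Big(\sum_{l<j}\sigma_l\xi_l+\sigma_jZ_j^{k_u}A_j\Big)\prod_{l>j}\cos\sigma_l .\tag{5}$$
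We use (5) as the definition on all records. Changing $k_u$ alters it only at visits in block $u$, and by at most $2^{1-u}$.

*The design.* Take the disjoint union of the components over $p$, with $p$ recorded in $L_0$. Each index $u$ belongs to at most one component. Let $\mathcal H$ contain (5) for every choice of all the indices $k_u$. Since $\log M_u\le C4^u$,
$$\log\mathcal N(\epsilon,\mathcal H)\le\sum_{u:\,2^{1-u}>\epsilon}C4^u\le B\epsilon^{-2}.$$

Every $h\in\mathcal H$ has $g_1h_1=0$, which proves the first claim. The second is immediate. We have $P_{\mathbf k}\in\mathcal P_H$ and $P_0\in\mathcal P_Q$, so (3) proves the third claim for $n=4^p$. It follows for all $n$ because $\mathcal R_n$ is nonincreasing. ∎

### A.2 Proof of Theorem 2

Since one of the two powers of $n$ dominates for all $n$, it suffices to prove each bound with its own design. The bound $cn^{-1/2}$ is the usual one for the mean of a binary outcome, with one visit and $\pi_1=g_1$ degenerate. Theorem 1 covers $r\ge2$ in setting (d).

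For the other bounds, we specify a law $P^*$ for each $n=4^p$ and apply Lemma 1 with $M=\lceil4\Lambda^n\rceil$. We again take the disjoint union of the components. One working model contains all processes that agree, on each component, with the process of one of $P_1,\dots,P_M$. The other contains the single process that agrees on each component with that of $P_0$.

Suppose that the $M$ processes have diameter at most $C\epsilon_n$, where $\epsilon_n$ is of the order of a negative power of $n$, and that $\log M\le C\epsilon_n^{-v}$. A geometric sum over the components with $C\epsilon_n>\epsilon$ shows that the first model has entropy $O(\epsilon^{-v})$. By (3) and monotonicity of $\mathcal R_n$, it remains to compute the diameter, $\Lambda$ and $\Gamma$ in each construction.

*One visit.* Let $Z$ be a fair sign, $g_1(1)=1$ and $\pi_1(1)=(2+\rho Z)/4$. If $A_1=1$, let $Y$ be a sign with mean $\gamma Z$, and otherwise let $Y=0$. For $\rho,\gamma\in(0,1]$, all the laws are admissible with $c_1=3$.

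Here $\Lambda\le2$ and $\Gamma=\rho\gamma/2$. The outcome processes have diameter at most $2\gamma$, and the weight processes at most $3\rho$. The choices $(\rho,\gamma)=(1,n^{-1/r})$ and $(n^{-1/s},1)$ give the bounds $cn^{-1/r}$ and $cn^{-1/s}$ in settings (a) and (b).

*The weight model in settings (b)–(d).* Let $s>2$, $N=\lceil n^{1/(s-1)}\rceil$ and $\delta=1/(2N)$. Let $Z_1,\dots,Z_N$ be independent fair signs. There are $2N$ censoring decisions, and the regime never censors.

At visit $2j-1$, censor with probability $\delta\,\mathbb 1(Z_j=1)$. If the subject remains, record $\xi_j=Z_j$. At visit $2j$, censor with probability $\delta\,\mathbb 1(Z_j=-1)$. An uncensored subject has $Y=\sin(N^{-1/2}\sum_j\xi_j)$. All the laws are admissible with $c_j=b_j=1/N$.

After visit $2j$, an uncensored subject has weight $(1-\delta)^{-j}\le2$, whatever the value of $Z$. The weight processes therefore have diameter at most $1/N$. Also $\Lambda\le2^N$, so $\log M\le CnN\le CN^s$.

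By symmetry, $\theta(P_k)=0$. Under $P_0$, the conditional mean of $\xi_j$ given an uncensored past is $-\delta/(2-\delta)$. Thus (4) gives
$$\Gamma\ge N^{-1/2}/32\ge cn^{-1/(2s-2)} .$$

*The outcome model in settings (c) and (d).* Take at most $N$ visits, the fair-coin regime and independent fair signs $Z_j$. Let $\lambda=1/(4N)$, $0<\rho\le1/(2\sqrt N)$ and $0<\gamma\le1$. Set $\pi_j(a)=(1+\rho Z_ja)/2$, which satisfies Assumption 1 with $c_j=1/N$. After visit $j$ the subject dies with probability $\lambda(1+\gamma Z_jA_j)$, and death ends the record. Let $Y$ indicate survival to the end.

Under $P_k$ we have $\theta=(1-\lambda)^N$ and
$$H_j=(1-\lambda-\lambda\gamma Z^k_jA_j)(1-\lambda)^{N-j},$$
so the diameter is at most $\gamma/N$. Under $P_0$, treatments are fair coins and the death probability is $\lambda(1+\rho\gamma)$. Hence
$$\Gamma\ge N\lambda\rho\gamma(1-2\lambda)^{N-1}\ge\rho\gamma/8 .$$

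Given the follow-up record $W$, the $Z_j$ are independent under $P^*$. Consequently $\Lambda=\mathbb E^*\prod_{j\le J}(1+\zeta_j^2)$, where $\zeta_j=\mathbb E^*(Z_jA_j\mid W)$. By Bayes' rule,
$$\zeta_j=\frac{\rho+\gamma}{1+\rho\gamma}\ \text{ after a death},\qquad \zeta_j=\frac{\rho(1-\lambda)-\lambda\gamma}{1-\lambda-\lambda\rho\gamma}\ \text{ otherwise}.$$
There is at most one death, so $\log\Lambda\le C(N\rho^2+\gamma^2)$.

In setting (d), take $\rho=1/(2\sqrt N)$, $\gamma=1$ and $N=\lceil n^{1/r}\rceil$. The diameter is at most $1/N$, and $\log M\le Cn\le CN^r$. The gap is at least $cn^{-1/(2r)}$.

In setting (c), take $\rho=1/(2N)$, $\gamma=N^{-1/2}$ and $N=\lceil n^{2/(3r+2)}\rceil$. Assumption 3 holds with $b_j=1/N$. The diameter is at most $N^{-3/2}$, and $\log M\le C(1+n/N)\le CN^{3r/2}$. The gap is at least $cn^{-3/(3r+2)}$.

In this last construction, $Q_j\le2$ and $|w_j-1|\le1/N$, so $Q$ has variation at most 2. Each of the at most $2N$ increments of $X$ is at most $2\lambda$ in absolute value, except for one increment of size at most 1 at death. Thus $X$ also has variation at most 2. ∎

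### A.3 Lemmas for Theorem 3

Write $\Delta F_t=F_t-F_{t-1}$. The squared Hellinger distance $\operatorname{Hel}^2(p,p')=\int(\sqrt{dp}-\sqrt{dp'})^2$ is at most the Kullback–Leibler divergence, and hence at most the chi-square divergence. By the Cauchy–Schwarz inequality,
$$|pf-p'f|\le\operatorname{Hel}(p,p')\,\{2(p+p')f^2\}^{1/2}.\tag{6}$$
Admissible propensities $\pi_j$ and $\pi'_j$ are each within Hellinger distance $\sqrt{c_j}$ of $g_j$. Since $\pi_j\le2\pi_j'+2(\sqrt{\pi_j}-\sqrt{\pi_j'})^2$, we obtain
$$\operatorname{Hel}^2(\pi_j,\pi_j')\le4c_j,\qquad \pi_jf^2\le2\pi_j'f^2+8c_j\max f^2 .\tag{7}$$

**Lemma 2.** *Suppose that, given a $\sigma$-field $\mathcal G$, the record has an admissible law with propensities $\pi_j$ and outcome process $X$. Put $\mathcal G_t=\mathcal G\vee\mathcal F_t$.*

*(i) Let $q_j=\prod_{k\le j}w_k'$ be generated by admissible propensities $\pi_j'$, which may depend on $\mathcal G$. Then*
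$$|\pi_j(w_j'-1)|+\pi_j(w_j'-1)^2\le Cc_j,\qquad \mathbb E\sup_jq_j^8\le C .$$

*(ii) Let $X_t'=\mathbb E(X_t\mid\mathcal G_t')$ for a filtration $\mathcal G_t'\subseteq\mathcal G_t$. Then $\sum_t(\Delta X_t')^2$ and $\sum_t\mathbb E\{(\Delta X_t')^2\mid\mathcal G_{t-1}'\}$ have second moments at most $C$.*

*Proof.* (i) We have $0\le w_j'\le\kappa$, $\pi_j'(w_j'-1)=0$ and $\pi_j'(w_j'-1)^2\le c_j$. The first bound follows from (7) and then (6). Taylor's formula now gives $\pi_j(w_j')^9\le1+Cc_j$. Hence $q_j^9\exp(-C\sum_{k\le j}c_k)$ is a supermartingale, and $\mathbb P(\sup_jq_j>x)\le Cx^{-9}$.

(ii) Let $\mu_t=\mathbb E(\Delta X_t\mid\mathcal G_{t-1})$. It vanishes for even $t$. For $t=2j-1$, the identity $V_{j-1}=g_jH_j$ gives $\mu_t=\mathbb E\{(1-w_j)\Delta X_t\mid\mathcal G_{t-1}\}$. Therefore $\mu_t^2\le c_j\,\mathbb E\{(\Delta X_t)^2\mid\mathcal G_{t-1}\}$.

Fix $u<v$ and let $e=\mathbb E\{\sum_{u<t\le v}(\Delta X_t)^2\mid\mathcal G_u\}$. Since $(\Delta X_t)^2=\Delta(X_t^2)-2X_{t-1}\Delta X_t$,
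$$e\le1+2\,\mathbb E\Big(\sum_{u<t\le v}|\mu_t|\ \Big|\ \mathcal G_u\Big)\le1+2\sqrt{\kappa e}.$$
Thus $e\le C$ and $\mathbb E(\sum_{t>u}|\mu_t|\mid\mathcal G_u)\le C$. The drift of $X'$ is $\mathbb E(\mu_t\mid\mathcal G_{t-1}')$, so the same identity gives $\mathbb E\{\sum_{t>u}(\Delta X_t')^2\mid\mathcal G_u'\}\le C$.

We finish with the energy argument of Garsia (1973). Let $x_t\le4$ denote the summands of either sum in the statement. Condition the $u$th term of $(\sum_tx_t)^2=\sum_ux_u(x_u+2\sum_{t>u}x_t)$ on $\mathcal G_u'$. This gives $\mathbb E(\sum_tx_t)^2\le C\,\mathbb E\sum_ux_u\le C$. ∎

Now fix a finitely supported prior. Draw an index $\omega$ from it, and draw the sample from $P_\omega$. From here on, $\mathbb E$ refers to this joint law, and $\theta,X,Q,\pi$ belong to $P_\omega$. We suppress the subject index $i$.

Let $\mathcal D_t$ be generated by the earlier subjects and the first $t+1$ coordinates of the current subject. For a function $K$ of $\omega$, put $\mathcal D_t^K=\mathcal D_t\vee\sigma(K)$. Let $p_t^K$ be the conditional law of coordinate $t$ given $\mathcal D_{t-1}^K$. By convexity, $p^K_{2j-1}$ is an admissible propensity.

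Given the earlier subjects alone, the current record has an admissible law with propensities $\bar\pi_j$. Denote its weight factors by $\bar w_j$ and its outcome process by $\bar X$, with components $\bar H$ and $\bar V$.

**Lemma 3.** *Let $K$ take at most $e^\ell$ values, and let $K'$ be a function of $K$. Let $\phi_t$ be a function of coordinate $t$ that is known given $\mathcal D_{t-1}^K$. Put $\Sigma=\mathbb E\sum_{i,t}(p_t^K+p_t^{K'})\phi_t^2$. Then*
$$\mathbb E\sum_{i,t}|p_t^K\phi_t-p_t^{K'}\phi_t|\le(2\ell\Sigma)^{1/2}.$$
*If $p_t^{K'}\phi_t=0$ for all $i$ and $t$, then*
$$\mathbb E\Big|\sum_{i,t}\phi_t\Big|\le\Sigma^{1/2}+(2\ell\Sigma)^{1/2}.$$
*If $\phi_t=0$ for all even $t$, then $\ell$ may be replaced by $\min(\ell,4\kappa n)$.*

*Proof.* The expected Kullback–Leibler divergence of $p_t^K$ from $p_t^{K'}$ is the conditional mutual information between $K$ and coordinate $t$, given $\mathcal D_{t-1}^{K'}$. By the chain rule, these quantities sum to at most the entropy of $K$. Hence $\mathbb E\sum_{i,t}\operatorname{Hel}^2(p_t^K,p_t^{K'})\le\ell$. By (7), the sum over odd $t$ is also at most $4\kappa n$.

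The first bound now follows from (6) and the Cauchy–Schwarz inequality. For the second, note that the terms $\phi_t-p_t^K\phi_t$ are orthogonal, with total second moment at most $\Sigma$. ∎

### A.4 Proof of Theorem 3

**Step 1: Reduction to the Bayes risk.** We use the minimax theorem of Fan (1953). Suppose that $f(x,y)$ is convex and lower semicontinuous in $x$ on a compact convex set, and concave in $y$ on a convex set. Then $\min_x\sup_yf=\sup_y\min_xf$.

Choose a probability measure that dominates all the sampling laws. In its $L^2$ space, the $[-1,1]$-valued estimators form a weakly compact convex set. The Bayes risk under a finitely supported prior is convex and norm-continuous on this set, hence weakly lower semicontinuous. It is affine in the prior. Truncation to $[-1,1]$ cannot increase the loss. It therefore suffices to bound $\mathbb E|\tilde\theta-\theta|$ for the estimator (2), uniformly over finitely supported priors.

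Let $S$ be the event that $P_\omega\in\mathcal P_H$. We treat $S^c$ and $S$ separately. Both cases use the following telescoping identity, valid for any weight process $q$:
$$q_JY=V_0+\sum_jq_j(V_j-H_j)+\sum_j(q_jH_j-q_{j-1}V_{j-1}).\tag{8}$$

**Step 2: The weight model is correct.** The variables $\bar Q_JY-\bar V_0$ are martingale differences across subjects. Given $\omega$, the variables $Q_JY-\theta$ are independent and centered. Both have bounded second moments, so their averages have $L^1$ norm at most $Cn^{-1/2}$. It remains to bound the average of $Q_JY-\bar V_0$ on $S^c$.

Apply (8) to $Q$ and $\bar X$. The terms of the last sum are
$$Q_{j-1}\{w_j\Delta\bar X_{2j-1}+(w_j-1)\bar V_{j-1}\}.$$
They are martingale differences for $\mathcal D^\omega$. By Lemma 2 and the Cauchy–Schwarz inequality, their second moments sum to at most $C$ per subject. They contribute another $Cn^{-1/2}$.

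The remaining term is $\sum_jQ_j\Delta G_j$, where $G_j=\sum_{k\le j}(\bar V_k-\bar H_k)$ is an $L^2$-bounded martingale for $\mathcal D_{2j}$. On $S^c$, identify $Q$ with a member of $\mathcal Q$. Let $q^k$ be a nearest point in a minimal $2^{-k}$-net, and put $q^{-1}=0$.

For each $k\ge0$, apply Lemma 3 with $K'$ constant, with $K$ recording $\mathbb 1_S$, $q^{k-1}$ and $q^k$, and with
$$\phi_{2j}=\mathbb 1_{S^c}(q_j^k-q_j^{k-1})\Delta G_j,\qquad\phi_{2j-1}=0 .$$
Here $\ell\le C2^{ks}$, and Lemma 2 gives $\Sigma\le Cn4^{-k}$. For $k=0$ this uses $q_j^0\le Q_j+1$. Summing over $k\le m$ gives
$$\frac1n\,\mathbb E\Big|\mathbb 1_{S^c}\sum_{i,j}q_j^m\Delta G_j\Big|\le Cn^{-1/2}\sum_{k=0}^m2^{k(s/2-1)} .\tag{9}$$

Next consider $d_j=\mathbb 1_{S^c}(Q_j-q_j^m)$, which is bounded by $\delta=2^{-m}$. Let $\tilde G$ start at zero and be reset to the current value of $G$ whenever the two differ by at least $\eta$. Then $|G-\tilde G|\le\eta$. Every jump of $\tilde G$ has size at least $\eta$, so optional stopping gives
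$$\mathbb E\sum_j|\Delta\tilde G_j|\le\eta^{-1}\,\mathbb E\sum_j(\Delta\tilde G_j)^2\le C/\eta .$$
Summation by parts yields
$$\sum_jd_j\Delta G_j=\sum_jd_j\Delta\tilde G_j+d_J(G_J-\tilde G_J)-\sum_j(G_{j-1}-\tilde G_{j-1})\Delta d_j .$$

By Lemma 2(i), the drift of $d$ for $\mathcal D^\omega$ has expected total variation at most $C$, and $\mathbb E\sum_j(\Delta d_j)^2\le C$. The integrand in the last sum is predictable and bounded by $\eta$, so that sum has $L^1$ norm at most $C\eta$. Taking $\eta=\sqrt\delta$, we obtain
$$\mathbb E\Big|\sum_jd_j\Delta G_j\Big|\le C(\delta/\eta+\eta)\le C2^{-m/2}.\tag{10}$$

In (9) and (10), choose $2^m\asymp n^{1/(s-1)}$ if $s>2$, and $2^m\asymp n$ otherwise. In setting (a), replace (10) by the trivial bound $2N2^{-m}$ and choose $2^m\asymp n^{1/\max(s,2)}$. In every case,
$$\mathbb E(\mathbb 1_{S^c}|\tilde\theta-\theta|)\le Cn^{-\beta},$$
with an additional factor $\log(2n)$ if $s=2$.

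**Step 3: The outcome model is correct.** Apply (8) to $\bar Q$ and $X$. Given $\omega$, the variables $V_0-\theta$ are independent, centered and bounded. The terms $\bar Q_j(V_j-H_j)$ are martingale differences for $\mathcal D^\omega$, and their second moments sum to at most $C$ per subject by Lemma 2. Hence
$$\mathbb E(\mathbb 1_S|\tilde\theta-\theta|)\le Cn^{-1/2}+n^{-1}\mathbb E|T(X)| .\tag{11}$$
Here, for a process $F$ adapted to $\mathcal D^\omega$, we write $F_{2j-1}=f_j(A_j)$ with $f_j$ predictable, and define
$$T(F)=\sum_{i,j}\phi_{2j-1}(A_j),\qquad \phi_{2j-1}(a)=\mathbb 1_S\,\bar Q_{j-1}\{\bar w_j(a)f_j(a)-g_jf_j\}.$$
The map $T$ is linear, and $\bar\pi_j\phi_{2j-1}=0$. Only the values of $f_j$ on the support of $g_j$ are used.

On $S$, identify $H$ with a member of $\mathcal H$. Let $K_m$ record $\mathbb 1_S$ and, on $S$, the nearest points to $H$ in minimal nets of radii $2^{-1},\dots,2^{-m}$. In particular, $K_0=\mathbb 1_S$. Put
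$$\epsilon_m=2^{1-m},\qquad I_m=2^{mr}/n .$$
Then $K_{m+1}$ takes at most $\exp(CnI_m)$ values. Abbreviate the superscript $K_m$ to $m$, and define
$$X_t^m=\mathbb E(X_t\mid\mathcal D_t^m),\qquad D^m=X^{m+1}-X^m,\qquad R^m=X-X^m .$$

On $S$, outcome processes with the same value of $K_m$ are within $\epsilon_m$ of each other. This holds at even times too, because $V_{j-1}=g_jH_j$ and $V_J=Y$. Consequently, on $S$, both $D_t^m$ and $R_t^m$ are bounded by $\epsilon_m$ and vanish for $t\ge2J$. Since the prior has finite support, $R^m=0$ on $S$ for all large $m$.

Introduce a nondecreasing weight and a seminorm:
$$U_t=\mathbb 1_S\max_{0\le j\le t/2}\bar Q_j^2,\qquad \|F\|^2=\frac1n\,\mathbb E\sum_{i,t}U_{t-1}(\Delta F_t)^2 .$$
Lemma 2 and the Cauchy–Schwarz inequality give
$$\|X^m\|+\|R^m\|\le C,\qquad \mathbb E\sum_{i,t}U_{t-1}^2(\Delta X_t^m)^2\le Cn .\tag{12}$$

Suppose that $K$ determines $\mathbb 1_S$, that $F$ is adapted to $\mathcal D^K$, and that $|F|\le\epsilon$ on $S$. Write
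$$\bar w_jf_j-g_jf_j=\bar w_j(f_j-g_jf_j)+(\bar w_j-1)\,g_jf_j .$$
Assumption 1 bounds the second moment of this expression under $\bar\pi_j$, and (7) transfers the bound to $p_{2j-1}^K$. Thus
$$
\begin{aligned}
\mathbb E\sum_{i,j}(p_{2j-1}^K+\bar\pi_j)\phi_{2j-1}^2
&\le C\,\mathbb E\sum_{i,j}\mathbb 1_S\bar Q_{j-1}^2\{\operatorname{Var}_{g_j}(f_j)+c_j\epsilon^2\}\\
&\le Cn(\|F\|^2+\epsilon^2).
\end{aligned}\tag{13}
$$
The last inequality uses $\operatorname{Var}_{g_j}(f_j)\le g_j(f_j-F_{2j-2})^2$ and $g_j\le\kappa\,p^K_{2j-1}$.

Lemma 3, with $K'$ constant and $\phi_t=0$ at even times, now gives
$$\frac1n\mathbb E|T(X^0)|\le Cn^{-1/2},\qquad \frac1n\mathbb E|T(D^m)|\le C\min(1,I_m^{1/2})\,(\|D^m\|+\epsilon_m).\tag{14}$$
Moreover, $T(X)=T(X^0)+\sum_{m\ge0}T(D^m)$.

In setting (a), $\|D^m\|\le C\epsilon_m$. In setting (b), the variance in (13) is zero, so $\|D^m\|$ may be omitted from (14). In both settings, (11) is at most
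$$Cn^{-1/2}+C\sum_m\min(1,I_m^{1/2})\,\epsilon_m .$$
This is of order $n^{-1/2}$, $n^{-1/2}\log(2n)$ or $n^{-1/r}$ according as $r<2$, $r=2$ or $r>2$. Settings (a) and (b) are proved.

**Step 4: Quadratic variation between posterior means.**

**Lemma 4.** *We have*
$$\|D^m\|^2\le C\epsilon_m\big(I_m^{1/2}+\|R^m\|\big).$$
*Under Assumption 3, the same bound holds with $\epsilon_m$ in place of $\|R^m\|$.*

*Proof.* Write $D=D^m$ and $R=R^m$. Since $U$ is nondecreasing, summation by parts gives $\sum_{t\le v}U_{t-1}\Delta(D_t^2)\le U_{v-1}D_v^2$. The right side tends to zero in $L^1$ as $v\to\infty$, by dominated convergence. The identity $(\Delta D_t)^2=\Delta(D_t^2)-2D_{t-1}\Delta D_t$ therefore implies
$$n\|D\|^2\le2\sum_{i,t}\big|\mathbb E(U_{t-1}D_{t-1}\Delta D_t)\big| .\tag{15}$$

For even $t$, both $X^m$ and $X^{m+1}$ have zero drift in their own filtrations. Hence
$$\mathbb E(\Delta D_t\mid\mathcal D_{t-1}^{m+1})=-(p_t^{m+1}-p_t^m)\,\Delta X_t^m .$$
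Apply the first bound of Lemma 3 with $K=K_{m+1}$, $K'=K_m$ and $\phi_t=U_{t-1}\Delta X_t^m$. This $\phi_t$ is known given $\mathcal D_{t-1}^m$, so $\Sigma=2\,\mathbb E\sum_{i,t}\phi_t^2\le Cn$ by (12). The even terms of (15) thus total at most $Cn\epsilon_mI_m^{1/2}$.

Now let $t=2j-1$. Since $D_u=\mathbb E(R_u\mid\mathcal D_u^{m+1})$ for every $u$, we may replace $\Delta D_t$ by $\Delta R_t$ in (15).

The conditional expectation $\mathbb E(w_j\Delta R_t\mid\mathcal D_{t-1}^\omega)$ is the $g_j$-average of $\Delta X_t-\Delta X_t^m$. The average of $\Delta X_t$ is zero, and that of $\Delta X_t^m$ is $\mathcal D_{t-1}^m$-measurable. The weight $U_{t-1}$ is also $\mathcal D_{t-1}^m$-measurable, while $\mathbb E(D_{t-1}\mid\mathcal D_{t-1}^m)=0$. It follows that $\mathbb E(U_{t-1}D_{t-1}w_j\Delta R_t)=0$.

The odd terms of (15) therefore total at most
$$2\epsilon_m\,\mathbb E\sum_{i,j}U_{2j-2}\,|1-w_j|\,|\Delta R_{2j-1}| .$$
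By the Cauchy–Schwarz inequality and $\pi_j(1-w_j)^2\le c_j$, this is at most $Cn\epsilon_m\|R\|$. Under Assumption 3, use instead $|\Delta R_t|\le2\epsilon_m$ on $S$ and $\pi_j|1-w_j|\le b_j$, which give $Cn\epsilon_m^2$. ∎

**Step 5: Setting (d).** For $r\ge2$ the theorem is trivial, because $|\theta|\le1$. Assumption 2 remains true when $r$ is increased, so we may suppose that $1\le r<2$.

Lemma 4 and (12) give $\|D^m\|\le C\epsilon_m^{1/2}(1+I_m^{1/4})$. Both terms decrease geometrically in $m$ because $r<2$. Hence
$$\|R^m\|\le\sum_{k\ge m}\|D^k\|\le C\epsilon_m^{1/2}(1+I_m^{1/4}).\tag{16}$$
The levels with $I_m>1$, that is, $2^m>n^{1/r}$, therefore contribute at most
$$C\sum_{m:\,I_m>1}\epsilon_m^{1/2}I_m^{1/4}\le Cn^{-1/(2r)}$$
to the sum of the bounds (14).

For $I_m\le1$, substitute (16) into Lemma 4 to obtain $\|D^m\|\le C(\epsilon_m^{3/4}+\epsilon_m^{1/2}I_m^{1/4})$. At these levels $(I_m\epsilon_m)^{1/2}\le Cn^{-1/(2r)}$, because $r\ge1$. Their contribution is at most
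$$C\sum_{m:\,I_m\le1}(I_m\epsilon_m)^{1/2}\big(\epsilon_m^{1/4}+I_m^{1/4}\big)\le Cn^{-1/(2r)} .$$
Together with (11) and Step 2, this proves setting (d).

**Step 6: Setting (c).** We may suppose that $r\ge4/3$. Choose $m$ with $2^m\asymp n^{3/(3r+2)}$, so that $\epsilon_m\asymp n^{-\alpha}$ and $I_m\asymp\epsilon_m^{2/3}$. Stop the chain at this level:
$$T(X)=T(X^0)+\sum_{k<m}T(D^k)+T(R^m).$$

For the filtration $\mathcal D^\omega$, a term of $T(R^m)$ has conditional mean $(\pi_j-\bar\pi_j)\phi_{2j-1}$. By Assumption 3, its absolute value is at most $Cb_j\bar Q_{j-1}\epsilon_m$. The martingale part of $T(R^m)$ has second moment at most $Cn$, by (12) and by (13) with $K=\omega$. Thus
$$n^{-1}\mathbb E|T(R^m)|\le C(\epsilon_m+n^{-1/2}).$$

By (14) and the second part of Lemma 4, the levels $k<m$ contribute at most
$$C\sum_{k<m}I_k^{3/4}\epsilon_k^{1/2}+C\sum_{k<m}I_k^{1/2}\epsilon_k .$$
The terms of the first sum increase geometrically, so it is at most $CI_m^{3/4}\epsilon_m^{1/2}\le C\epsilon_m$. The second sum is at most $Cn^{-1/2}$ if $r<2$. If $r\ge2$, it is at most $CmI_m^{1/2}\epsilon_m\le Cm\epsilon_m^{4/3}\le C\epsilon_m$.

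Hence (11) is at most $Cn^{-\alpha}$. Together with Step 2, this completes the proof. ∎
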